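# The Number of Saturated Samples That Determine a Sparse Trigonometric Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real signal made of at most $s$ tones with frequencies in $\{1,\dots,N\}$ is determined by $4s$ samples. We find what becomes of this number when the samples are clipped at $\pm1$, with sampling times fixed in advance and no noise. For signals whose amplitudes sum to at most $M\ge1$, the optimal number is of order $s\,e^{\pi M/2}$ up to $M=(2/\pi)\ln N$, and of order $sN(1+M-(2/\pi)\ln N)$ afterwards. These bounds match up to absolute constants whenever $s\ge C\ln^6N$. For signals with root-mean-square value at most $\beta$, there is a threshold exactly at the clipping level. For fixed $\beta<1$, order $s\ln(eN/s)$ samples suffice. For fixed $\beta>1$ and $s\ge C_\beta\ln^3N$, the optimal number is of order $Ns^{3/2}$, up to a factor of at most $\sqrt{\ln N}$, which is far above the Nyquist rate. For the first class, we also give a decoder that runs in polynomial time in exact arithmetic, at a polylogarithmic cost in samples. We show that the worst-case conditioning is exponential in $s$, and that $4s+O(M^2\ln N)$ adaptively chosen samples suffice.

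*Key words and phrases:* Compressive sensing, saturation, declipping, sparse trigonometric polynomials, subharmonic functions, Prony's method.

*AMS classification:* 94A12, 94A20, 42A05, 42A61.

## 1 Introduction

The subject of this article is the recovery of signals with sparse spectrum from time samples that have been clipped. We begin with what is known about saturation in compressive sensing. We then describe the Fourier model, state three theorems about it, and fix the notation.

### 1.1 Saturation in compressive sensing

Laska, Boufounos, Davenport, and Baraniuk [13] showed that Gaussian measurements of a sparse vector tolerate a small proportion of saturated values. Foucart and Needham [8] organized the problem around the magnitude of the vector. With order $s\ln(eN/s)$ Gaussian measurements, they obtained exact recovery of all $s$-sparse vectors of small magnitude and approximate recovery at any bounded magnitude. They also raised the question of non-Gaussian matrices. Measurement errors were incorporated in [7], a frame-theoretic treatment appears in [2], and general signal sets under Gaussian measurements are considered in [18].

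The sharpest dependence on the magnitude that we know of is due to Abdalla, Freeman, Ramos, and Taylor [1]. For measurement vectors uniform on a sphere, and signals up to $\beta\ge2$ times the saturation level, order $\beta\ln\beta\cdot s\ln(eN/s)$ measurements determine all $s$-sparse vectors stably. Their results for other distributions assume a small-ball condition and a reverse small-ball condition, the latter being a lower bound on the probability of escaping saturation.

Fourier measurements, with which compressive sensing began [6, 17], satisfy neither condition uniformly in the dimension. Yet they are the measurements that occur when a multitone signal overloads a converter. Weinstein and Wakin [20] proposed algorithms for this case and pointed out the obstacle to a theory: the signal itself decides which samples are lost. The coherence-based guarantees of [16, 19] take the number of clipped samples as a hypothesis. To our knowledge, the number of samples required at a given magnitude has not been determined.

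### 1.2 Saturated Fourier measurements

Throughout, $N\ge3$, $1\le s\le N$, and $M\ge1$. A vector $\mathbf x\in\mathbb C^N$ defines the real signal

$$f_{\mathbf x}(t)=\operatorname{Re}\sum_{n=1}^N x_ne^{int},\qquad t\in\mathbb T=\mathbb R/2\pi\mathbb Z .$$

There is no constant term, since a large constant would saturate every sample. We normalize the saturation level to one, so that the data are

$$y_i=\mathcal S(f_{\mathbf x}(t_i)),\quad i=1,\dots,m,\qquad \mathcal S(a)=\max\{-1,\min\{a,1\}\}.$$

Let $\Sigma_s$ be the set of vectors with at most $s$ nonzero entries. We measure magnitude either by the sum of the amplitudes or by the root-mean-square value:

$$\mathcal A_{s,M}=\{\mathbf x\in\Sigma_s:\|\mathbf x\|_1\le M\},\qquad \mathcal E_{s,\beta}=\{\mathbf x\in\Sigma_s:\|f_{\mathbf x}\|_2\le\beta\}.$$

The points $t_1,\dots,t_m$ *determine* a class $\mathcal K$ if $\mathbf x\mapsto\mathbf y$ is injective on $\mathcal K$. We write $m(\mathcal K)$ for the least number of points that do so, over all placements in $\mathbb T$.

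### 1.3 Overview of the results

Set $M_N=(2/\pi)\ln N$ and

$$\Phi(M)=\begin{cases}e^{\pi M/2},&M\le M_N,\\ N(1+M-M_N),&M\ge M_N.\end{cases}$$

The main theorem identifies $\Phi(M)$ as the factor by which saturation multiplies the number of samples. Here and below, $C,c>0$ are absolute constants.

**Theorem 1.** *If $s\ge C\min\{M,\ln N\}^4\ln^2N$, then*

$$c\,s\,\Phi(M)\le m(\mathcal A_{s,M})\le C\,s\,\Phi(M).$$

*For $M\le\ln N$, independent uniform points achieve the upper bound with probability at least $1-e^{-s}$. For $M>\ln N$, equispaced points achieve it.*

The cost of saturation is thus exponential in $M$ until it reaches the bandwidth $N$, in contrast with the almost linear cost found in [1]. In terms of the Euclidean magnitude used in [1, 8], the change is abrupt.

**Theorem 2.**

*(a) If $0<\beta<1$ and $\delta=1-\beta^2$, then $m(\mathcal E_{s,\beta})\le C\delta^{-1}s\ln(eN/(\delta s))$.*

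*(b) At $\beta=1$, one has $m(\mathcal E_{s,1})\le Cs^3\ln N$.*

*(c) If $\varepsilon\in(0,1]$, $\beta\ge1+\varepsilon$, and $s\ge C\varepsilon^{-2}\ln^3N$, then*

$$\frac{c\,\varepsilon}{\kappa}\,\beta Ns^{3/2}\le m(\mathcal E_{s,\beta})\le C\beta Ns^{3/2},\qquad \kappa:=\min\Big\{\sqrt{\ln N},\frac{\ln N}{\ln s}\Big\}.$$

The factor $\kappa$ is bounded when $s$ is at least a fixed power of $N$. For $s$ of order $\ln^4N$ and $N$ large, polylogarithmically many samples suffice at $\beta=1$, whereas more than $N$ are necessary at $\beta=1.01$. In particular, no Fourier sampling set of size $C_\beta s\ln(eN/s)$ gives exact recovery at every bounded magnitude.

Theorems 1 and 2 concern injectivity. The third theorem concerns computation, precision, and adaptivity.

**Theorem 3.**

*(a) There is a set of $m\le Cs\,\Phi(M)\ln^6N$ points from which every $\mathbf x\in\mathcal A_{s,M}$ can be computed with a number of exact arithmetic operations polynomial in $m$ and $N$.*

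*(b) Let $M\le\ln N$. For $m\ge Cs\,\Phi(M)\ln N$ independent uniform points, with probability at least $1-2e^{-cm/\Phi(M)}$,*

$$\|\mathbf x-\mathbf z\|_1\le e^{CsM}\max_i|\mathcal S(f_{\mathbf x}(t_i))-\mathcal S(f_{\mathbf z}(t_i))|\qquad\text{for all }\mathbf x,\mathbf z\in\mathcal A_{s,M}.$$

*If moreover $M\ge C$ and $s\ge CM^4\ln N$, then no sampling set allows a factor smaller than $e^{csM}$.*

*(c) If each sampling time may depend on the values already observed, then a deterministic procedure recovers every $\mathbf x\in\mathcal A_{s,M}$ from at most $4s+CM^2\ln N$ samples. For $\beta\ge1$, it recovers every $\mathbf x\in\mathcal E_{s,\beta}$ from at most $C\beta^2s\ln N$ samples.*

The central estimate is Lemma 4, a reverse small-ball inequality of optimal order for Fourier measurements. Its proof starts from the harmonic function behind Zygmund's theorem on the exponential integrability of conjugate functions [21, Chapter VII]. It is a relative of the Littlewood problem modulo a prime [10], and its constant $\pi/2$ also appears in the discrepancy of the greater-than matrix [22]. The lower bounds use sparse approximations of a square wave. The idea of thinning such a sine series at random is Bourgain's [5].

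Sections 2 and 3 prove the two halves of Theorem 1. Sections 4 and 5 prove Theorems 2 and 3.

### 1.4 Notation

The measure $|E|$, integrals, and the norm $\|f\|_2$ refer to the uniform probability on $\mathbb T$. Lengths of arcs are in radians. For a trigonometric polynomial $g$, we write $\|g\|_A$ for the sum of the moduli of its Fourier coefficients. This norm is submultiplicative, and $\|f_{\mathbf x}\|_A=\|\mathbf x\|_1$. The *tones* of $f_{\mathbf x}$ are the $n$ with $x_n\ne0$. The unsaturated proportion of time is

$$\rho(\mathbf x)=|\{|f_{\mathbf x}|<1\}|.$$

We use freely that $f_{\mathbf x}$ has a zero, that $\|f_{\mathbf x}'\|_\infty\le\sum n|x_n|\le N\|\mathbf x\|_1$, and that $|\{|\sin t|\le a\}|\le a$. The Cauchy–Schwarz inequality gives

$$\|\mathbf x\|_1\le\beta\sqrt{2s}\qquad\text{for }\mathbf x\in\mathcal E_{s,\beta}.\tag{1}$$

Finally, $\Phi(M)=\min\{e^{\pi M/2},N(1+(M-M_N)_+)\}$, from which

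$$\Phi(M+1)\le5\Phi(M),\qquad \Phi(M)\ge e^M\ \text{ if }M\le\ln N,\qquad \tfrac13MN\le\Phi(M)\le2MN\ \text{ if }M\ge\ln N.\tag{2}$$

## 2 A sufficient number of samples

We prove here the upper bound of Theorem 1. The first task is to show that every signal spends enough time below the saturation level.

### 2.1 Auxiliary lemmas

The following lemma does not assume sparsity, and its first bound does not involve $N$.

**Lemma 4.** *If $\mathbf x\in\mathbb C^N$ and $\|\mathbf x\|_1\le M$, then*

$$\rho(\mathbf x)\ge\frac1{\cosh(\pi M/2)}\qquad\text{and}\qquad\rho(\mathbf x)\ge\frac c{\Phi(M)}.$$

*Proof.* Write $f=f_{\mathbf x}$, $\rho=\rho(\mathbf x)$, and $F(z)=\sum x_nz^n$.

*The first bound.* Define

$$G(a+ib)=\begin{cases}\cos(\pi a/2)\cosh(\pi b/2),&|a|<1,\\0,&|a|\ge1.\end{cases}$$

This function is continuous and nonnegative, and it is harmonic wherever it is positive. It is therefore subharmonic on $\mathbb C$, and so is $H=G\circ F$. Since $F(0)=0$ and $|F|\le M$ on the unit circle,

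$$1=H(0)\le\int H(e^{it})\le\rho\cosh(\pi M/2).$$

*Reduction of the second bound.* It remains to prove that $\rho\ge c/(N(1+(M-M_N)_+))$, so we may assume $\rho\le1/N$. Put $B=N^{-1}\sum n|x_n|$. The function $f$ has a zero and is $BN$-Lipschitz, hence $\rho\ge1/(\pi BN)$. It is thus enough to show that

$$B\le C(1+(M-M_N)_+).\tag{3}$$

We may assume $B\ge1$. We shall bound $H$ in two ways on the circle of radius $r=1-1/N$.

*Two bounds on the inner circle.* Since $1-r^n\ge n/(2N)$ for $n\le N$, we have $|F(re^{it})|\le M-B/2$. Therefore

$$H(re^{it})\le e^{\pi M/2-\pi B/4}.\tag{4}$$

Next, let $v=(1-|f|)_+$. On the unit circle, $H\le(\pi/2)e^{\pi M/2}v$. With $\Pi_r$ denoting the Poisson kernel, subharmonicity gives

$$H(re^{it})\le(\pi/2)\,e^{\pi M/2}\,(\Pi_r*v)(t).\tag{5}$$

*Concentration of $\Pi_r*v$.* Divide $\mathbb T$ into arcs $I_1,\dots,I_N$ of equal length, and let $\rho_j=|I_j\cap\{v>0\}|$. Then $\sum_jN\rho_j\le1$. For $t\in I_j$, the function $v$ is positive at distance less than $v(t)/(BN)$ from $t$. This distance is at most $1/N$, so one of the two arcs of that length with endpoint $t$ lies in $I_j$. Hence $v(t)\le2\pi BN\rho_j$, and $\int_{I_j}v\le2\pi BN\rho_j^2$.

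The estimate $\Pi_r(\theta)\le CN(1+N|\theta|)^{-2}$ for $|\theta|\le\pi$ now gives

$$(\Pi_r*v)(t)\le CB\sum_j\frac{(N\rho_j)^2}{(1+N\operatorname{dist}(t,I_j))^2}.$$

By subadditivity of the power $2/3$,

$$\int(\Pi_r*v)^{2/3}\le\frac{CB^{2/3}}N\sum_j(N\rho_j)^{4/3}\le\frac{CB^{2/3}}N.$$

*Conclusion.* Multiply (4) to the power $1/3$ by (5) to the power $2/3$ and integrate. Since $N=e^{\pi M_N/2}$, we obtain

$$1\le\int H(re^{it})\le C\,e^{\pi(M-M_N)/2}\,B^{2/3}e^{-\pi B/12}.$$

As $B^{2/3}\le Ce^{\pi B/24}$, this implies (3). □

The next lemma is Maurey's empirical method [15] in the uniform norm.

**Lemma 5.** *Let $f=\sum_j\lambda_j\varphi_j$, where $\lambda_j\ge0$, $\sum_j\lambda_j=\Lambda>0$, and each $\varphi_j$ is one of $\pm\cos nt,\pm\sin nt$ with $1\le n\le N$. For every $k\ge1$, there are indices $j_1,\dots,j_k$ such that*

$$\Big\|f-\frac\Lambda k\sum_{i=1}^k\varphi_{j_i}\Big\|_\infty\le C\Lambda\sqrt{\frac{\ln N}k}.$$

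*Proof.* Draw the indices independently with probabilities $\lambda_j/\Lambda$. By Hoeffding's inequality and a union bound, the estimate holds with positive probability at $8N$ equispaced points. By Bernstein's inequality $\|g'\|_\infty\le N\|g\|_\infty$, the uniform norm of a polynomial $g$ of degree at most $N$ is at most twice its largest modulus at these points. □

We also record two standard facts about unsaturated samples.

**Lemma 6.**

*(a) If $0<\tau<\pi/N$, then the values $f_{\mathbf x}(t_0+j\tau)$, $0\le j<4s$, determine $\mathbf x\in\Sigma_s$. The vector $\mathbf x$ can be computed from them with a number of arithmetic operations polynomial in $N$.*

*(b) If $t_1,\dots,t_m$ are independent and uniform, then almost surely every $\mathbf x\in\Sigma_s$ is determined by the values of $f_{\mathbf x}$ at any $4s$ of them.*

*Proof.* In (a), the values form a combination of at most $2s$ geometric sequences whose ratios are among the distinct numbers $e^{\pm in\tau}$. Uniqueness follows from the invertibility of Vandermonde matrices. The computation is Prony's method, see [9, Section 2.2].

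For (b), fix a set of $k=\min\{2s,N\}$ frequencies. The $2k$ corresponding sines and cosines are linearly independent. Their determinant at $2k$ points is thus a nonzero real-analytic function of the points, and it vanishes with probability zero. There are finitely many choices of frequencies and of points. Apply this to the difference of two $s$-sparse vectors. □

### 2.2 Main result

**Proposition 7.** *Let $t_1,\dots,t_m$ be independent and uniform, with $m\ge C\Phi(M)M^4\ln^2N$. With probability at least $1-e^{-cm/\Phi(M)}$, every $\mathbf x\in\mathbb C^N$ with $\|\mathbf x\|_1\le M$ satisfies*

$$\#\Big\{i:|f_{\mathbf x}(t_i)|<1-\frac1{6M}\Big\}\ge\frac{cm}{\Phi(M)}.$$

*Proof.* Set $\eta=1/(6M)$. Each such $f_{\mathbf x}$ has a representation as in Lemma 5 with $\Lambda=2M$, after adding equal multiples of $\cos t$ and $-\cos t$. Taking $k$ of order $M^4\ln N$, we obtain a family $\mathcal G$ of at most $(4N)^k$ functions such that each $f_{\mathbf x}$ is within $\eta$ of a member of $\mathcal G$ in the uniform norm. Discard the members that are not within $\eta$ of any $f_{\mathbf x}$.

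For $g\in\mathcal G$, the set $E_g=\{|g|<1-2\eta\}$ contains $\{|f_{\mathbf x}|<1-3\eta\}$ for some $\mathbf x$ with $\|\mathbf x\|_1\le M$. Since $M/(1-3\eta)\le M+1$, Lemma 4 and (2) give $|E_g|\ge\delta:=c/\Phi(M)$.

By Chernoff's inequality, the probability that some $E_g$ contains fewer than $\delta m/2$ sampling points is at most

$$\exp(CM^4\ln^2N-\delta m/8)\le e^{-\delta m/16}.$$

Finally, $|f_{\mathbf x}|<1-\eta$ on $E_g$ whenever $\|f_{\mathbf x}-g\|_\infty\le\eta$. □

*Proof of the upper bound in Theorem 1.* Let $M\le\ln N$ and $m=\lceil Cs\Phi(M)\rceil$ with $C$ large. Proposition 7 applies. With probability at least $1-e^{-s}$, every $\mathbf x\in\mathcal A_{s,M}$ has at least $4s$ unsaturated samples. Any signal with the same data agrees with $f_{\mathbf x}$ at these points, and Lemma 6(b) concludes.

For any $M\ge1$, the signal $f_{\mathbf x}$ is unsaturated on an open arc of length $2/(MN)$ around one of its zeros. This arc contains $4s$ consecutive points of the equispaced grid of size $\lceil5\pi sMN\rceil$. By Lemma 6(a),

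$$m(\mathcal A_{s,M})\le\lceil5\pi sMN\rceil\qquad\text{for all }s\text{ and }M.\tag{6}$$

In view of (2), this settles the case $M>\ln N$. □

## 3 A necessary number of samples

We turn to the lower bound of Theorem 1. The plan is to construct a sparse signal that crosses the interval $[-1,1]$ as quickly as Lemma 4 permits.

### 3.1 Auxiliary lemmas

One such signal gives a lower bound for all sampling sets.

**Lemma 8.** *Let $\mathcal K$ be $\mathcal A_{s,M}$ or $\mathcal E_{s,\beta}$. Suppose that $\mathbf x$ has at most $s/2$ nonzero entries, satisfies the norm constraint of $\mathcal K$ strictly, and obeys $|\{|f_{\mathbf x}|\le1\}|\le\delta$. Then $m(\mathcal K)\ge s/\delta$.*

*Proof.* Consider $m<s/\delta$ points. Translating $f_{\mathbf x}$ does not change the moduli $|x_n|$. By averaging over translations, we may assume that $|f_{\mathbf x}(t_i)|\le1$ for fewer than $s$ indices $i$.

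The vectors supported on $\{1,\dots,\lceil s/2\rceil\}$ form a real space of dimension at least $s$. It therefore contains some $\mathbf u\ne\mathbf0$ such that $f_{\mathbf u}(t_i)=0$ for all these indices. For small $\lambda>0$, the vector $\mathbf x+\lambda\mathbf u$ lies in $\mathcal K$ and produces the same data as $\mathbf x$. □

For $K\ge2$, let $\mathcal O_K$ be the real span of $\sin t,\sin3t,\dots,\sin(2K-1)t$. Its elements are odd and symmetric about $\pi/2$. On $[0,\pi]$, set

$$\psi(t)=\min\{1,\pi K\sin t\}.$$

For $g\in\mathcal O_K$ and $0\le t\le\pi/2$, Bernstein's inequality gives $|g(t)|\le2Kt\|g\|_\infty$. Since $t\le(\pi/2)\sin t$ in this range,

$$|g|\le\|g\|_\infty\,\psi\quad\text{on }[0,\pi],\qquad g\in\mathcal O_K.\tag{7}$$

The next lemma provides a narrow pulse $R$ and an approximate square wave $W$. Put $J=\lfloor K/2\rfloor\ge K/3$ and

$$\Delta(t)=\frac{\sin Jt}{J\sin t},\qquad R(t)=K\sin t\;\Delta(t)^4.$$

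**Lemma 9.**

*(a) The function $R$ belongs to $\mathcal O_K$ and satisfies $\|R\|_A\le3$, $|R|\le3\Delta^2$, and $\|R\|_2\le6/\sqrt K$. On $[0,\pi]$, it is nonnegative, and $R(t)\ge(K\sin t)/7$ whenever $K\sin t\le2$.*

*(b) There is $W\in\mathcal O_K$ with $W\ge\psi$ on $[0,\pi]$ and*

$$\|W\|_A\le\frac2\pi\ln K+71,\qquad\|W\|_2\le1+\frac{135}{\sqrt K}.$$

*Proof.* (a) The function $\Delta$ is the average of the exponentials $e^{i(J-1-2j)t}$, $0\le j<J$. Thus $\|\Delta\|_A=1$ and $\int\Delta^2=1/J$. Moreover, $\Delta^4$ is even and has only even frequencies, of size at most $4J-4$, so $R\in\mathcal O_K$. The three upper bounds follow from $R=(K/J)\sin(Jt)\Delta^3$.

If $0\le t\le\pi/2$ and $K\sin t\le2$, then $Jt\le\pi/2$, whence $\Delta(t)\ge2/\pi$. It remains to note that $(2/\pi)^4>1/7$.

(b) Let $D_j(t)=\sum_{k=0}^{j-1}\sin(2k+1)t=\sin^2(jt)/\sin t$, and define

$$P=\frac4\pi\sum_{k=0}^{K-1}\frac{\sin(2k+1)t}{2k+1},\qquad Q=\frac1{K^2}\sum_{j=1}^KD_j,\qquad W=P+3Q+22R.$$

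We have $\|P\|_A\le(2/\pi)\ln K+2$, $\|P\|_2\le1$, $\|Q\|_A\le1$, and $\|Q\|_2\le1/\sqrt K$. Together with (a), these give the norm bounds.

Let $0<t<\pi$. Then $0\le D_j\le1/\sin t$, and the infinite series that $P$ truncates has sum $1$. Summation by parts, applied to $P$ and to the tail of the series, yields

$$P(t)\ge0,\qquad P(t)\ge1-\frac2{\pi K\sin t}.$$

Also $Q(t)\ge0$. If $K\sin t\le2$, then $W(t)\ge(22/7)K\sin t\ge\psi(t)$. If $K\sin t\ge2$, then

$$\sum_{j=1}^K\sin^2(jt)\ge\frac K2-\frac1{2\sin t}\ge\frac K4.$$

In this case $3Q(t)\ge3/(4K\sin t)$, and $W(t)\ge1$ because $3/4>2/\pi$. □

### 3.2 Main result

**Proposition 10.** *There is an absolute constant $M_0$ with the following property. If $M_0\le M\le\ln N$, then some $\mathbf x\in\mathbb C^N$ with at most $CM^4\ln N$ nonzero entries satisfies $\|\mathbf x\|_1\le M-1$ and*

$$|f_{\mathbf x}(t)|\ge\min\Big\{1+\frac1M,\ c\,\Phi(M)|\sin t|\Big\}\qquad\text{for all }t\in\mathbb T.$$

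*Proof.* Set

$$K=\big\lfloor\min\{N/2,\ e^{\pi(M-75)/2}\}\big\rfloor,\qquad b=\frac13\Big(M-75-\frac2\pi\ln K\Big),\qquad\eta=\frac1M.$$

For $M_0$ large, we have $K\ge2$ and $b\ge0$, and Lemma 9 gives $\|W+bR\|_A\le M-4$. Apply Lemma 5 to the sine expansion of $W+bR$. This produces $V\in\mathcal O_K$ with at most $CM^4\ln N$ tones such that

$$\|V\|_A\le M-4,\qquad\|V-W-bR\|_\infty\le\eta.$$

By (7), we have $V\ge(1-\eta)\psi+bR$ on $[0,\pi]$.

Define $\mathbf x$ by $f_{\mathbf x}=\frac{1+\eta}{1-\eta}V$. Then $\|\mathbf x\|_1\le(1+3/M)(M-4)\le M-1$, and $f_{\mathbf x}\ge(1+\eta)\psi+bR$ on $[0,\pi]$. Distinguishing whether or not $\pi K|\sin t|\ge1$, we obtain

$$|f_{\mathbf x}(t)|\ge\min\{1+\eta,\ (1+b)K|\sin t|/7\}.$$

It remains to check that $(1+b)K\ge c\Phi(M)$. If the exponential achieves the minimum defining $K$, then $K\ge ce^{\pi M/2}$. Otherwise $K=\lfloor N/2\rfloor$ and $b\ge(M-M_N-75)_+/3$, so $(1+b)K\ge cN(1+(M-M_N)_+)$. □

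*Proof of the lower bound in Theorem 1.* If $M<M_0$, then $\Phi(M)\le C$, and Lemma 8 applies with $\mathbf x=\mathbf0$ and $\delta=1$.

Suppose that $M\ge M_0$. With $C$ large, the hypothesis $C\ln^2N\le s\le N$ forces $\ln N\ge M_0$. Let $\mathbf x'$ be given by Proposition 10 for $M'=\min\{M,\ln N\}$, and set $\mathbf x=(M/M')\mathbf x'$. This vector has at most $s/2$ nonzero entries, and $\|\mathbf x\|_1<M$. Moreover,

$$|\{|f_{\mathbf x}|\le1\}|\le\frac{CM'}{M\,\Phi(M')}\le\frac C{\Phi(M)},$$

where the last step uses (2) when $M>\ln N$. Lemma 8 concludes. □

## 4 The threshold at the saturation level

This section contains the proof of Theorem 2. We need a sampling lemma suited to signals of large $\ell_1$-norm, and a more accurate sparse version of the pulse $R$.

### 4.1 Auxiliary lemmas

The first lemma uses a Vapnik–Chervonenkis argument, as in [1]. It rests on two published results.

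- **Nazarov's inequality [14].** There is an absolute constant $C_0\ge1$ such that $\|g\|_A\le(C_0/|E|)^{k-1}\sup_E|g|$ for every sum $g$ of $k$ exponentials with integer frequencies and every $E\subseteq\mathbb T$ of positive measure.
- **The $\varepsilon$-net theorem [4].** Suppose that a suitably measurable family of sets cuts out at most $Z$ subsets of any $2m$ points, and that $m\ge8/\varepsilon$. Then $m$ independent samples meet every member of probability at least $\varepsilon$, except with probability at most $2Z\,2^{-\varepsilon m/2}$.

**Lemma 11.** *Let $\delta\in(0,1]$, and let $t_1,\dots,t_m$ be independent and uniform with $m\ge C\delta^{-1}s\ln(eN/(\delta s))$. With probability at least $1-2e^{-\delta m/8}$, the following holds. For all distinct $\mathbf x,\mathbf z\in\Sigma_s$ and all $a>0$ with $|\{|f_{\mathbf x}|<a\}|\ge\delta$, there is an index $i$ such that*

$$|f_{\mathbf x}(t_i)|<a\qquad\text{and}\qquad|f_{\mathbf x}(t_i)-f_{\mathbf z}(t_i)|\ge(c\delta)^{4s}\|\mathbf x-\mathbf z\|_1.\tag{8}$$

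*In particular, the points determine $\{\mathbf x\in\Sigma_s:\rho(\mathbf x)\ge\delta\}$.*

*Proof.* The difference $f_{\mathbf x}-f_{\mathbf z}$ is a sum of at most $4s$ exponentials. With $c=1/(3C_0)$, Nazarov's inequality shows that the second condition in (8) fails on a set of measure less than $\delta/2$. Both conditions therefore hold on a set of measure at least $\delta/2$. After rescaling, this set has the form

$$\{|f_{\mathbf v}|<1\}\cap\{|f_{\mathbf w}|\ge1\},\qquad\mathbf v,\mathbf w\in\Sigma_{2s}.$$

This family is semialgebraic in $(\cos t,\sin t)$ and the parameters, so measurability is no issue.

We count its traces on $2m$ points. The support of $\mathbf v$ lies in one of at most $(eN/s)^{2s}$ unions of two sets of size $s$. For each union, the trace of $\{|f_{\mathbf v}|<1\}$ is fixed by which of $4m$ affine functions of at most $4s$ real variables are positive. By Sauer's lemma, there are at most $(em/s)^{5s}$ possibilities. The same count applies to $\mathbf w$. The failure probability is thus at most

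$$2\,(eN/s)^{4s}(em/s)^{10s}\,2^{-\delta m/4}\le2e^{-\delta m/8}.$$

The last assertion follows by taking $a=1$ and using

$$|\mathcal S(\xi)-\mathcal S(\zeta)|\ge\min\{1-|\xi|,\ |\xi-\zeta|\}\qquad\text{for }|\xi|<1,\ \zeta\in\mathbb R.\tag{9}$$

□

The second lemma relies on **Katz's estimate [12]**: if $\mathbb F_{q^d}=\mathbb F_q(\theta)$ with $d\ge2$, and $\chi$ is a nontrivial multiplicative character of $\mathbb F_{q^d}$, then $|\sum_{a\in\mathbb F_q}\chi(\theta+a)|\le(d-1)\sqrt q$.

**Lemma 12.** *Let $32\le s\le N$ and $K=\lfloor N/2\rfloor$. There is $U\in\mathcal O_K$ with at most $s/4$ tones such that $\|U-R\|_\infty\le C\kappa/\sqrt s$.*

*Proof.* Lemma 5 gives the bound with $\sqrt{\ln N}$ in place of $\kappa$. We now obtain it with $\ln N/\ln s$.

*Points with small exponential sums.* Let $L=4K$, choose a prime $q\in[s/16,s/8]$, and let $d$ be the least integer with $q^d>L^2$. Then $2\le d\le C\ln N/\ln s$. Let $\theta$ generate the multiplicative group of $\mathbb F_{q^d}$. For $a\in\mathbb F_q$, write $\theta+a=\theta^{h_a}$ and $u_a=h_a/(q^d-1)\in\mathbb R/\mathbb Z$. Katz's estimate gives

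$$\Big|\frac1q\sum_ae^{2\pi inu_a}\Big|\le\frac{d-1}{\sqrt q},\qquad0<|n|<L^2.$$

*Rounding to a grid.* Place a mass $1/q$ at each $u_a$. Split it between the two neighboring points of $L^{-1}\mathbb Z/\mathbb Z$, using the weights of linear interpolation. This yields a probability vector $(p_\ell)_{\ell\in\mathbb Z/L\mathbb Z}$ with at most $2q$ nonzero entries.

The number $\widehat p(k)=\sum_\ell p_\ell e^{2\pi ik\ell/L}$ is the average over the $u_a$ of the piecewise linear interpolant of $e^{2\pi iku}$ on this grid. For $k\not\equiv0\pmod L$, the interpolant has Fourier series

$$\sum_{n\equiv k\ (\mathrm{mod}\ L)}\Big(\frac{\sin(\pi n/L)}{\pi n/L}\Big)^2e^{2\pi inu}.$$

The coefficients are nonnegative and sum to $1$. Those with $|n|\ge L^2$ sum to at most $1/L$. Hence

$$|\widehat p(k)|\le\omega:=\frac{d-1}{\sqrt q}+\frac1L,\qquad k\not\equiv0\pmod L.$$

*Thinning the pulse.* Define

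$$U(t)=\sum_{k=0}^{L-1}\operatorname{Re}\widehat p(k)\;R(t+2\pi k/L).$$

This operation multiplies the $n$th Fourier coefficient of $R$ by $L(p_n+p_{-n})/2$. The tones of $R$ lie in $(0,L/2)$, so $U$ belongs to $\mathcal O_K$ and has at most $2q\le s/4$ tones. Since $\widehat p(0)=1$ and $\Delta^2$ has degree less than $L$,

$$|U(t)-R(t)|\le3\omega\sum_{k=0}^{L-1}\Delta(t+2\pi k/L)^2=\frac{3\omega L}J\le36\,\omega.$$

This is the required bound. □

### 4.2 Main result

*Proof of Theorem 2.* (a) Markov's inequality gives $\rho(\mathbf x)\ge1-\beta^2$ on $\mathcal E_{s,\beta}$, and Lemma 11 applies.

(b) We adapt an argument used in [11] for testing Booleanity. For $\mathbf x\in\mathcal E_{s,1}$, let $g=1-f_{\mathbf x}^2$. Then $\int g\ge0$ and $g\le1$, so $\int|g|\le2\int g_+\le2\rho(\mathbf x)$. The function $g$ has at most $5s^2$ nonzero Fourier coefficients, each of modulus at most $\int|g|$. It equals $1$ at a zero of $f_{\mathbf x}$. Hence $\rho(\mathbf x)\ge1/(10s^2)$, and Lemma 11 applies again.

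(c) The upper bound follows from (1) and (6). For the lower bound, set $\eta=\varepsilon/10$ and $K=\lfloor N/2\rfloor$. The hypothesis $N\ge s\ge C\varepsilon^{-2}\ln^3N$ ensures that $\|W\|_2\le1+\eta$. By Lemma 5, it also provides $V\in\mathcal O_K$ with at most $s/4$ tones and $\|V-W\|_\infty\le\eta$.

Take $U$ from Lemma 12. Since $\kappa\ge1$ and $K\ge s/3$, we can choose $b=c\eta\sqrt s/\kappa$ so that

$$b\|U-R\|_\infty\le\eta\qquad\text{and}\qquad b\|R\|_2\le\eta.$$

The polynomial $g=V+bU$ has at most $s/2$ tones and is within $2\eta$ of $W+bR$ in the uniform norm. Thus $\|g\|_2\le1+4\eta$, and (7) gives $g\ge(1-2\eta)\psi+bR$ on $[0,\pi]$.

Define $\mathbf x$ by $f_{\mathbf x}=\beta g/(1+5\eta)$, so that $\|f_{\mathbf x}\|_2<\beta$. Where $\pi K|\sin t|\ge1$, we have

$$|f_{\mathbf x}(t)|\ge\frac{(1+10\eta)(1-2\eta)}{1+5\eta}>1.$$

Elsewhere, Lemma 9(a) gives $|f_{\mathbf x}(t)|\ge\beta bK|\sin t|/11$. Therefore $|\{|f_{\mathbf x}|\le1\}|\le11/(\beta bK)$. By Lemma 8,

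$$m(\mathcal E_{s,\beta})\ge\frac{s\beta bK}{11}\ge\frac{c\,\varepsilon}\kappa\,\beta Ns^{3/2}.$$

□

**Remark.** A polylogarithmic lower bound on $s$ is necessary in Theorem 2(c). Indeed, (1), Lemma 4, and Lemma 11 give, for all $s$ and all $\beta\ge1$,

$$m(\mathcal E_{s,\beta})\le Ce^{\pi\beta\sqrt{s/2}}\,s\,(\beta\sqrt s+\ln N).$$

For fixed $\beta>1$, this is $N^{o(1)}$ when $s=o(\ln^2N)$. The sparsity at which sub-Nyquist sampling stops being possible therefore lies between the orders $\ln^2N$ and $\ln^3N$. We have not located it within this range. The same two exponents occur in the bounds of [3] on the approximate rank of the greater-than matrix.

## 5 Decoding, conditioning, and adaptivity

The three parts of Theorem 3 now follow from the tools above.

### 5.1 Decoding

*Proof of Theorem 3(a).* Let $M\le\ln N$. Fix at most $C\Phi(M)M^4\ln^2N$ points $t_i$ satisfying the conclusion of Proposition 7. Replace each of them by the cluster

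$$t_i+j\tau,\qquad0\le j<4s,\qquad\tau=\frac1{24sM^2N}.$$

For $\mathbf x\in\mathcal A_{s,M}$, the signal varies by less than $1/(6M)$ on each cluster. At least one cluster is therefore entirely unsaturated. The decoder finds it by inspecting the data and applies Lemma 6(a).

For $M>\ln N$, use the grid leading to (6), and apply Lemma 6(a) to any $4s$ consecutive unsaturated samples. □

### 5.2 Conditioning

*Proof of Theorem 3(b).* Set $a=1-1/(2M)$, so that $M/a\le M+1$. By Lemma 4 and (2), every $\mathbf x\in\mathcal A_{s,M}$ satisfies $|\{|f_{\mathbf x}|<a\}|\ge\delta:=c/\Phi(M)$. Since $\ln(1/\delta)\le CM\le C\ln N$, Lemma 11 applies. With (9), it gives

$$\max_i|\mathcal S(f_{\mathbf x}(t_i))-\mathcal S(f_{\mathbf z}(t_i))|\ge\min\Big\{\frac1{2M},\ (c\delta)^{4s}\|\mathbf x-\mathbf z\|_1\Big\}\ge e^{-CsM}\|\mathbf x-\mathbf z\|_1.$$

The last step uses $\|\mathbf x-\mathbf z\|_1\le2M$.

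For the converse, take $\mathbf x$ from Proposition 10, which has at most $s/2$ nonzero entries. With $k=\lceil s/2\rceil$, define

$$f_{\mathbf z}(t)=f_{\mathbf x}(t)+M^{-1}\sin^{2k-1}t.$$

The added term has $k$ tones, all at most $s$, and its $A$-norm is $1/M$. Thus $\mathbf z\in\mathcal A_{s,M}$ and $\|\mathbf x-\mathbf z\|_1=1/M$.

Where $|f_{\mathbf x}|\ge1+1/M$, the two saturated signals coincide. Elsewhere, $|\sin t|\le C/\Phi(M)\le e^{-M/2}$, by (2) and because $M$ is large. Consequently,

$$\|\mathcal S(f_{\mathbf x})-\mathcal S(f_{\mathbf z})\|_\infty\le e^{-(s-1)M/2}\,\|\mathbf x-\mathbf z\|_1.$$

□

**Remark.** Exponential ill-conditioning also occurs in $\mathcal E_{s,\beta}$ for every $\beta>0$. Choose $j$ with $3\|\cos^{2j-1}\|_2\le\beta$, and suppose that $k=\lceil s/2\rceil\ge j$. The signals $2\cos^{2j-1}t$ and $2\cos^{2j-1}t+\cos^{2k-1}t$ come from vectors of $\mathcal E_{s,\beta}$ at $\ell_1$-distance $1$. Their saturations agree unless $|\cos t|^{2j-1}<1/2$, so they differ by at most $2^{-(2k-1)/(2j-1)}$ everywhere. Hence the uniform robustness of the Gaussian small-magnitude regime [7] has no Fourier counterpart with constants polynomial in $s$, whatever the decoder.

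### 5.3 Adaptivity

*Proof of Theorem 3(c).* By Hoeffding's inequality and a union bound, there exist $k\le CM^2\ln N$ points such that

$$\Big|\frac1k\sum_{j=1}^ke^{int_j}\Big|\le\frac1{2M}\qquad\text{for }1\le n\le N.$$

Fix these points once and for all, and sample there. For $\mathbf x\in\mathcal A_{s,M}$, the average of the $f_{\mathbf x}(t_j)$ lies in $[-1/2,1/2]$. So either one of these values lies in $[-1/2,1/2]$, or one exceeds $1/2$ and another is below $-1/2$. The saturated data reveal which case occurs.

In the second case, bisect an arc joining the two points, always keeping endpoints of opposite signs, until a value in $[-1/2,1/2]$ appears. Each retained arc has length greater than $1/(MN)$, so this takes at most $1+\log_2(2\pi MN)$ samples.

We now have a point $t_0$ with $|f_{\mathbf x}(t_0)|\le1/2$. The samples at $t_0+j/(8sMN)$, $0\le j<4s$, are all unsaturated, and Lemma 6(a) recovers $\mathbf x$. The total number of samples is at most $4s+CM^2\ln N$. The statement for $\mathcal E_{s,\beta}$ follows from (1). □
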